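# Optimal Inexact Tensor Methods with Sharp Dynamic Accuracies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider tensor methods of order $p\ge2$ for composite convex minimization, in which every step is computed only up to a residual $\delta$ in the value of the model. Doikov and Nesterov (2020) reached accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-1/(p+1)})$ such steps. They asked whether the optimal complexity $O(\varepsilon^{-2/(3p+1)})$ is attainable without logarithmic factors. We show that it is, with $\delta$ of order $\varepsilon^{(p+1)/p}$, the inner accuracy already required by the non-accelerated method. More generally, we determine the best possible rate for any nonincreasing sequence of inner accuracies, up to constant factors in the error and in the number of steps. For $\delta_k=c/k^\alpha$, this rate is $k^{-\min\{(3p+1)/2,\ \alpha p/(p+1)\}}$. We also accelerate the rule that chooses the inner accuracy from the last progress in the objective.

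## 1. Introduction

### 1.1. Motivation

A tensor step minimizes a regularized Taylor polynomial plus the nonsmooth part of the objective. This is usually done by an iterative subsolver, whose natural guarantee is a bound $\delta$ on the residual in function value. The cost of a method is then described by two quantities: the number of steps and the accuracy they require.

Doikov and Nesterov (2020) proved that the rule $\delta_k=c/k^{p+1}$ preserves the rate $O(k^{-p})$ of the basic method. Their accelerated scheme improves the rate to $\tilde O(k^{-(p+1)})$, but needs much more accurate solutions of its subproblems. They left open whether inexact steps of this kind allow the optimal rate $O(k^{-(3p+1)/2})$.

Since acceleration tends to amplify errors, a second question is how much inner accuracy the optimal rate costs. We show that, for a given target accuracy, it costs only a constant factor.

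### 1.2. Related Work

For $p=1$, errors in the value of the subproblem were analyzed by Schmidt et al. (2011) and Lin et al. (2015). For basic tensor methods, the constant accuracy $\delta\sim\varepsilon^{(p+1)/p}$ is due to Nesterov (2022), and the dynamic rules are due to Doikov and Nesterov (2020).

Arjevani et al. (2019) proved the lower bound $\Omega(\varepsilon^{-2/(3p+1)})$. It was matched up to a logarithm by Monteiro and Svaiter (2013) for $p=2$, and by Gasnikov et al. (2019) in general. Kovalev and Gasnikov (2022) and Carmon et al. (2022) removed the logarithm. These two analyses rest on a relative bound for the gradient of a proximal subproblem. A small residual in function value does not imply such a bound, since the Hessian may be arbitrarily large and the composite term may be nonsmooth.

Kamzolov et al. (2020) discuss function-value errors in a near-optimal method, assuming uniform convexity. Chen et al. (2026a) use acceleration with inexact proximal and gradient oracles inside a minimax algorithm. Errors in the Hessian, a different kind of inexactness, are treated by Chen et al. (2026b) and Agafonov et al. (2026). To our knowledge, the sharp dependence on the residual of the steps has not been determined.

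We build on several known ideas:

- the contracted objectives of Doikov and Nesterov (2019);
- the averaging method of Doikov and Nesterov (2020);
- the extragradient correction, as used by Monteiro and Svaiter (2013);
- the approach of Kovalev and Gasnikov (2022), who fix the proximal coefficients in advance and bound the total inner work by a sum of squared distances.

The new ingredients are a one-step inequality for function-value errors (Lemma 2) and the use of the resulting accelerated scheme as its own inner solver (Lemma 6). The second of these gives the sharp inner accuracy.

### 1.3. Contributions

Let $\nu=(3p+1)/2$, let $L$ be the Lipschitz constant of the $p$th derivative, and let $R$ be the initial distance to a solution. Define
$$
\mathcal E(k,\delta)=\frac{LR^{p+1}}{k^{\nu}}+L^{\frac1{p+1}}R\,\delta^{\frac p{p+1}}+\delta. \tag{1}
$$

- For any nonincreasing accuracies $\{\delta_k\}$, we give a method whose error after $k$ inexact steps is $O(\mathcal E(k,\delta_{\lceil k/4\rceil}))$ (Theorem 2). Steps in all inner loops are counted. The method does not use $R$, and it needs neither bounded level sets nor a bound on the Hessian.
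- We prove that every deterministic method based on such steps has worst-case error $\Omega(\mathcal E(k,\delta_k))$ (Theorem 4).
- With inner accuracies chosen from the last progress in the objective, we obtain the rate $O(k^{-\nu})$. For uniformly convex problems with condition number $\omega$, we reduce the factor $\omega^{1/p}$ in the complexity bound of Doikov and Nesterov (2020, Theorem 3) to $\omega^{2/(3p+1)}$ (Theorem 3).

The results are theoretical. The constants depend only on $p$, but they are large and have not been optimized.

### 1.4. Contents

Section 2 states the problem. Section 3 studies inexact steps for strongly convex subproblems. Section 4 presents the accelerated methods, and Section 5 gives the lower bound. Proofs omitted from the text are in the supplementary material.

## 2. Notation

Let $\mathbb E$ be a finite-dimensional Euclidean space, identified with its dual. We solve
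$$
\min_{x\in\mathbb E}\ \{F(x)=f(x)+\psi(x)\},
$$
where $\psi$ is proper, closed and convex, with domain $Q$. The function $f$ is convex on $Q$ and $p$ times differentiable on an open set containing $Q$, with $p\ge2$.

**Assumption 1.** A minimizer $x^*$ exists, and for a known $L>0$,
$$
\|D^pf(x)-D^pf(y)\|\le L\|x-y\|,\qquad x,y\in Q.
$$

We write $F^*=F(x^*)$ and $R=\|x_0-x^*\|$, where $x_0\in Q$ is the starting point. The Taylor polynomial of degree $p$ of a function $g$ at $x$ is denoted by $g_{p,x}$. Throughout,
$$
\nu=\tfrac{3p+1}2,\qquad B=(p+1)^{p+1}.
$$
The letter $C$ denotes positive constants that depend only on $p$ and may change from line to line.

## 3. Inexact Tensor Steps

### 3.1. Model of a Contracted Objective

As in the accelerated scheme of Doikov and Nesterov (2020), steps are applied to contracted and regularized versions of $F$. An *auxiliary objective* is a function $\Phi=g+\varphi$ with
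$$
g(u)=Wf\big((1-\theta)\bar x+\theta u\big),\qquad \varphi(u)=W\theta\,\psi(u)+q(u). \tag{2}
$$
Here $W>0$ is its *weight*, $\theta\in(0,1]$, $\bar x\in Q$, and $q$ is the sum of an affine function and $\frac\mu2\|u\|^2$, with $\mu\ge0$. Each auxiliary objective is equipped with a number $\ell\ge W\theta^{p+1}L$, which is a Lipschitz constant for $D^pg$ on $Q$. Its model at $x\in Q$ is
$$
\Omega(x;u)=m_x(u)+\varphi(u),\qquad m_x(u)=g_{p,x}(u)+\frac{p\ell}{(p+1)!}\|u-x\|^{p+1}.
$$

**Definition 1.** A *$\delta$-step* for $\Phi$ from $x\in Q$ is any point $T\in Q$ with
$$
\Omega(x;T)-\min_u\Omega(x;u)\le W\delta .
$$

The factor $W$ expresses $\delta$ in the units of $F$, so rescaling a subproblem does not change its accuracy. For $\Phi=F$ we take $W=\theta=1$, $q=0$ and $\ell=L$. This recovers the step of Doikov and Nesterov (2020).

The Hessian of $\frac1{p+1}\|u-x\|^{p+1}$ lies between $r^{p-1}I$ and $pr^{p-1}I$, where $r=\|u-x\|$. Together with Taylor's theorem, this gives the following standard bounds for $x,u\in Q$ (cf. Nesterov, 2021):
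$$
\frac{(p-1)\ell r^{p+1}}{(p+1)!}\le m_x(u)-g(u)\le\frac{\ell r^{p+1}}{p!}, \tag{3}
$$
$$
\|\nabla m_x(u)-\nabla g(u)\|\le\frac{(p+1)\ell r^p}{p!},\qquad
0\preceq\nabla^2m_x(u)-\nabla^2g(u)\preceq\frac{(p+1)\ell r^{p-1}}{(p-1)!}I. \tag{4}
$$
In particular, $m_x-g$ and $m_x$ are convex on $Q$.

**Lemma 1.** *If $T$ is a $\delta$-step for $\Phi$ from $x$, then for all $u\in Q$,*
$$
\Phi(T)+\frac{(p-1)\ell}{(p+1)!}\|T-x\|^{p+1}\le\Phi(u)+\frac{\ell}{p!}\|u-x\|^{p+1}+W\delta .
$$

*Proof.* Apply (3) to both sides of $\Omega(x;T)\le\Omega(x;u)+W\delta$. $\square$

### 3.2. Short Steps

**Definition 2.** An auxiliary objective $h$ has *scale* $s>0$ if $\mu\ge1$ and $\ell=s^{1-p}$. A step $T$ from $x$ for such an objective is *short* if $\|T-x\|\le s$.

Such an $h$ is $1$-strongly convex. It is also closed, because Assumption 1 makes $f$ Lipschitz on bounded subsets of $Q$. We denote its minimizer by $z$.

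After a correction that uses one gradient, a short step satisfies nearly the same inequality as $z$.

**Lemma 2.** *Let $h=g+\varphi$ have scale $s$ and weight $W$, and let $\eta:=W\delta\le s^2/16$. Let $T$ be a short $\delta$-step from $x$, and put*
$$
v=T+\nabla m_x(T)-\nabla g(T). \tag{5}
$$
*Then $\|v-T\|\le\frac32s$, $\|T-z\|\le8s$, and for all $u\in Q$,*
$$
h(u)\ge h(T)+\tfrac12\|u-v\|^2-9\sqrt\eta\,\|u-v\|-5s^2. \tag{6}
$$

The Taylor error enters (6) only through the constant $5s^2$. The coefficient of the linear term, which is more harmful under acceleration, depends only on the error of the subsolver.

### 3.3. Halving Procedures

We find short steps by repeatedly halving the distance to $z$.

**Definition 3.** A *halving procedure* with exponent $\beta\in(0,1)$ and threshold $c\in(0,\frac1{16}]$ receives an objective $h$ of scale $s$ with $W\delta\le cs^2$, a point $x\in Q$, and a radius $r\ge s$. It makes at most $C(r/s)^\beta$ $\delta$-steps and returns $x'\in Q$ such that
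$$
\|x-z\|\le r\quad\Longrightarrow\quad\|x'-z\|\le r/2 .
$$
The numbers $\beta$ and $c$ depend only on $p$. The bound on the number of steps must hold even if $\|x-z\|>r$.

The averaging method of Doikov and Nesterov (2020) gives a first example.

**Lemma 3.** *There is a halving procedure $\mathcal H_0$ with exponent $\beta_0=(p-1)/p$ and some threshold $c_0$.*

Since the distance to $z$ is unknown, we guess it by doubling.

> **Algorithm 1: Search for a Short Step**
>
> **Input:** $h$ of scale $s$, a point $w\in Q$, a halving procedure $\mathcal H$.
>
> For $j=0,1,2,\dots$:
> 1. Set $x:=w$. For $r=2^js,\,2^{j-1}s,\dots,s$, set $x:=\mathcal H(h,x,r)$.
> 2. Compute a $\delta$-step $T$ for $h$ from $x$.
> 3. If $\|T-x\|\le s$, return $T$ and the point $v$ from (5).

**Lemma 4.** *If $\mathcal H$ has exponent $\beta$ and threshold $c$, and $W\delta\le cs^2$, then Algorithm 1 stops after at most $C(1+\|w-z\|/s)^\beta$ steps.*

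## 4. Acceleration

### 4.1. Contracting Scheme with Correction

Let $\Phi=g+\varphi$ be an auxiliary objective with weight $W$, constant $\ell$ and a minimizer $u^*$. Fix a halving procedure $\mathcal H$ with exponent $\beta$ and threshold $c$. Choose $0=A_0<A_1<\dots<A_n$ and $s_1\ge\dots\ge s_n>0$, and put $a_k=A_k-A_{k-1}$. We require
$$
\ell\,\frac{a_k^{p+1}}{A_k^p}\le s_k^{1-p},\qquad A_kW\delta\le c\,s_k^2,\qquad 1\le k\le n. \tag{7}
$$

> **Algorithm 2: Contracting Scheme with Correction**
>
> **Initialization:** Choose $x_0\in Q$. Set $v_0:=w_0:=x_0$.
>
> For $k=1,\dots,n$:
> 1. Form $h_k(u):=A_k\,g\Big(\frac{a_ku+A_{k-1}x_{k-1}}{A_k}\Big)+a_k\varphi(u)+\frac12\|u-v_{k-1}\|^2$.
> 2. Apply Algorithm 1 with $\mathcal H$ to $h_k$, with scale $s_k$ and starting point $w_{k-1}$. Denote its output $(T,v)$ by $(w_k,v_k)$.
> 3. Set $x_k:=(a_kw_k+A_{k-1}x_{k-1})/A_k$.

The function $h_k$ again has the form (2), with weight $A_kW$, contraction factor $\theta a_k/A_k$, and $\mu\ge1$. The first condition in (7) allows us to assign it the scale $s_k$. The points $x_k$ and $w_k$ belong to $Q$. The point $v_k$ may lie outside $Q$, but it appears only in the quadratic term.

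**Lemma 5.** *Assume (7), and define*
$$
R_k^2=\|x_0-u^*\|^2+10\sum_{i=1}^ks_i^2+162\,k^2A_kW\delta .
$$
*Let $N_k$ be the total number of $\delta$-steps in the first $k$ iterations. Then, for $1\le k\le n$,*
$$
\Phi(x_k)-\Phi(u^*)\le\frac{R_k^2}{A_k},\qquad N_k\le C\,k^{1-\beta/2}\Big(\frac{R_k}{s_k}\Big)^\beta . \tag{8}
$$

### 4.2. The Optimal Method

For $\Phi=F$, the bound (8) contains the term $k^2\delta$. If we used $\mathcal H_0$ and $k\sim\varepsilon^{-1/\nu}$ iterations, this term would force $\delta\lesssim\varepsilon^{(3p+5)/(3p+1)}$, which is smaller than $\varepsilon^{(p+1)/p}$.

However, $k$ counts only the outer iterations. We therefore make fewer of them and solve each subproblem by an accelerated method. Inside a subproblem, strong convexity absorbs the accumulated error.

**Lemma 6.** *Algorithm 2, used with $\mathcal H_0$, yields a halving procedure $\mathcal H_1$ with exponent $\beta_1=(p-1)/\nu$ and some threshold $c_1$.*

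We now run Algorithm 2 on $F$, using $\mathcal H_1$.

> **Algorithm 3: Optimal Method with a Fixed Budget**
>
> **Input:** $x_0\in Q$, a budget of $n\ge1$ steps, an accuracy $\delta\ge0$.
> 1. Compute a $\delta$-step $T$ for $F$ from $x_0$.
> 2. Set $M:=\lceil n^{\nu/(2p)}\rceil$ and $\rho:=\max\big\{\|T-x_0\|,\ M^2\big(\frac{\delta}{c_1L}\big)^{1/(p+1)}\big\}$. If $\rho=0$, return $T$.
> 3. Run Algorithm 2 for $F$ from $x_0$, with $\mathcal H_1$ and
> $$s_k:=\frac\rho k,\qquad A_k:=\frac{k^{2p}}{(2p)^{p+1}L\rho^{p-1}}.$$
> Stop when $M$ iterations are complete, or when $n$ steps have been used in total.
> 4. Return the point with the least value of $F$ among $T$ and the completed iterates $x_1,x_2,\dots$

**Theorem 1.** *There is a constant $C_*\ge1$, depending only on $p$, such that the output $x$ of Algorithm 3 satisfies*
$$
F(x)-F^*\le C_*\Big(\frac{LR^{p+1}}{n^\nu}+n^{\nu/p}\,\delta\Big). \tag{9}
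$$

For comparison, $t$ steps of the averaging method with constant accuracy give the bound $C(LR^{p+1}/t^p+t\delta)$; see (13) below. Thus $n$ steps of Algorithm 3 reproduce both terms of that guarantee for $t=n^{(3p+1)/(2p)}$.

### 4.3. Dynamic Accuracies

Suppose now that the $t$th step of the whole process is computed with a prescribed accuracy $\delta_t$, where $\delta_1\ge\delta_2\ge\dots\ge0$.

> **Algorithm 4: Optimal Method with Dynamic Accuracies**
>
> For epochs $j=0,1,2,\dots$:
> 1. For $n=1,2,4,\dots,\max\{1,2^{j-1}\}$, run Algorithm 3 from $x_0$ with budget $n$ and accuracy parameter $\delta_{2^j}$.
> 2. Add arbitrary steps for $F$, so that the epoch has exactly $2^j$ steps.

The padding only aligns the epochs with the step counter. Let $\hat x_k$ be the best output of Algorithm 3 obtained within the first $k$ steps. The following is our main result.

**Theorem 2.** *For every nonincreasing sequence $\{\delta_t\}$ and every $k\ge1$,*
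$$
F(\hat x_k)-F^*\le C\,\mathcal E\big(k,\delta_{\lceil k/4\rceil}\big), \tag{10}
$$
*with $\mathcal E$ defined in (1). In particular, for any $c\ge0$, the rule*
$$
\boxed{\ \delta_k:=\frac{c}{k^{(p+1)(3p+1)/(2p)}}\ } \tag{11}
$$
*gives*
$$
F(\hat x_k)-F^*\le\frac{C\,(L\|x_0-x^*\|^{p+1}+c)}{k^{(3p+1)/2}} .
$$

For $p=2$, the accuracies $c/k^{21/4}$ give the rate $k^{-7/2}$.

The last two terms of $\mathcal E(k,\delta)$ do not grow with $k$, so errors do not accumulate. For $\varepsilon\le LR^{p+1}$, an $\varepsilon$-solution is found in $O\big((LR^{p+1}/\varepsilon)^{2/(3p+1)}\big)$ steps of constant accuracy $\delta=\Theta\big(L^{-1/p}(\varepsilon/R)^{(p+1)/p}\big)$. Table 1 compares the methods.

**Table 1.** Cost of an $\varepsilon$-solution. DN stands for Doikov and Nesterov (2020). For their Algorithm 4, we list the accuracy of the proximal subproblems in the units of $F$.

| Method | Inexact steps | Final inner accuracy |
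|---|---|---|
| DN, Algorithms 1 and 3 | $O(\varepsilon^{-1/p})$ | $\varepsilon^{(p+1)/p}$ |
| DN, Algorithm 4 | $\tilde O(\varepsilon^{-1/(p+1)})$ | $\varepsilon^{(2p+3)/(p+1)}$ |
| Theorem 2 | $O(\varepsilon^{-2/(3p+1)})$ | $\varepsilon^{(p+1)/p}$ |
| Necessary (Theorem 4) | $\Omega(\varepsilon^{-2/(3p+1)})$ | $O(\varepsilon^{(p+1)/p})$ |

The accuracy can also be chosen from the observed progress. Set $y_0=x_0$. At stage $j\ge1$, run Algorithm 3 with budget $n_j$ and accuracy $\delta^{(j)}$, and let $y_j$ be the better of its output and $y_{j-1}$. Take $\delta^{(1)}=n_1^{-\nu/p}\bar\delta$ with any $\bar\delta\ge0$, and
$$
\boxed{\ \delta^{(j)}:=c\,n_j^{-\nu/p}\big(F(y_{j-2})-F(y_{j-1})\big),\quad j\ge2.\ } \tag{12}
$$

**Theorem 3.** *Let $0\le c\le2^{-2\nu-4}/C_*$.*

*(a) Let every stage start from $x_0$, with $n_j=2^j$. Then $y_j$ is computed in fewer than $k=2^{j+1}$ steps, and*
$$
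F(y_j)-F^*\le C\Big(\frac{LR^{p+1}}{k^\nu}+\frac{F(x_0)-F^*+\bar\delta}{k^{\nu+2}}\Big).
$$

*(b) Suppose that $F(x)-F^*\ge\frac\sigma{p+1}\|x-x^*\|^{p+1}$ on $Q$ for some $\sigma>0$, and put $\omega=\max\{1,L/\sigma\}$. Let stage $j$ start from $y_{j-1}$, with $n_j=\lceil(4(p+1)C_*\omega)^{1/\nu}\rceil$. Then*
$$
F(y_j)-F^*\le\tfrac14\big(F(y_{j-2})-F^*\big),\qquad j\ge2.
$$

In case (b), the complexity is $O\big(\omega^{2/(3p+1)}\log\frac{F(x_0)-F^*}\varepsilon\big)$. The coefficient of the progress in (12) has order $\omega^{-1/p}$, the same as for the non-accelerated method of Doikov and Nesterov (2020, Theorem 3).

## 5. Lower Bound

A lower bound involving $\delta$ must treat the subsolver as a black box, since a method with full access to the problem could solve the subproblems itself.

We consider deterministic methods that know $p$, $L$, $x_0$, a bound $R$ on the distance to a solution, and the sequence $\{\delta_t\}$. At iteration $t$, a method selects the parameters of an auxiliary objective (2) and a point of $Q$, and receives some $\delta_t$-step. Here $q$ may be any real-valued convex function. During the first $k$ iterations, the method may also evaluate $F$, $f$ and the derivatives of $f$ up to order $p$, at no more than $3k$ points. It then outputs a point $\hat x_k$.

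This class contains our Algorithm 4, as well as Algorithms 1 and 3 of Doikov and Nesterov (2020).

**Theorem 4.** *Fix $L,R>0$, a nonincreasing sequence $\{\delta_t\}$, and $k\ge1$. For every method in this class, there are a problem satisfying Assumption 1 with $\|x_0-x^*\|\le R$, in a sufficiently large dimension, and valid answers of the subsolver, such that*
$$
F(\hat x_k)-F^*\ge C^{-1}\mathcal E(k,\delta_k).
$$

The first term of $\mathcal E$ is the bound of Arjevani et al. (2019). We add the two terms involving $\delta$.

Consequently, the error of Algorithm 4 after $4k$ steps is at most a constant times the best worst-case error achievable in $k$ steps. For $\delta_k=c/k^\alpha$ with $c>0$ and $\alpha\ge0$, the optimal rate is
$$
\Theta\Big(k^{-\min\{\frac{3p+1}2,\ \frac{\alpha p}{p+1}\}}\Big).
$$
Thus the exponent in (11) is the smallest one compatible with the optimal rate. At $\alpha=p+1$, the rate $k^{-p}$ obtained by Doikov and Nesterov cannot be improved.

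# Supplementary Material

## A. Auxiliary Results

### A.1. Proof of Lemma 2

Put $\Gamma=m_x-g$ and $\xi=\nabla\Gamma(T)$, so that $h=\Omega(x;\cdot)-\Gamma$ and $v=T+\xi$. By (4),
$$
\|\xi\|\le\frac{(p+1)s}{p!}\le\frac32s .
$$

Let $\hat T$ be the exact minimizer of $\Omega(x;\cdot)$, and put $\hat\xi=\nabla\Gamma(\hat T)$. Strong convexity of the model gives $\|T-\hat T\|\le\sqrt{2\eta}\le s/2$. Hence the segment $[T,\hat T]$ lies within distance $\frac32s$ of $x$. On this segment, (4) gives
$$
\|\nabla^2\Gamma\|\le\frac{(p+1)(3/2)^{p-1}}{(p-1)!}\le5 .
$$
Therefore $\|\xi-\hat\xi\|\le5\sqrt{2\eta}$.

We have $-\nabla m_x(\hat T)\in\partial\varphi(\hat T)$. Since $g$ is convex and $\varphi$ is $1$-strongly convex,
$$
h(u)\ge h(\hat T)-\langle\hat\xi,u-\hat T\rangle+\tfrac12\|u-\hat T\|^2 .
$$
By Definition 1 and convexity of $\Gamma$,
$$
h(T)\le\Omega(x;\hat T)+\eta-\Gamma(T)\le h(\hat T)+\eta-\langle\hat\xi,T-\hat T\rangle .
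$$
We combine these two inequalities and use $\frac12\|u-\hat T\|^2\ge\frac12\|u-T\|^2-\sqrt{2\eta}\,\|u-T\|$. This gives
$$
\begin{aligned}
h(u)&\ge h(T)-\eta-\langle\hat\xi,u-T\rangle+\tfrac12\|u-\hat T\|^2\\
&\ge h(T)-\eta-\langle\xi,u-T\rangle+\tfrac12\|u-T\|^2-6\sqrt{2\eta}\,\|u-T\|\\
&\ge h(T)+\tfrac12\|u-v\|^2-9\sqrt\eta\,\|u-v\|-\big(\eta+\tfrac12\|\xi\|^2+9\sqrt\eta\,\|\xi\|\big).
\end{aligned}
$$
The last bracket is at most $(\frac1{16}+\frac98+\frac{27}8)s^2\le5s^2$, which proves (6).

Finally, take $u=z$ in (6) and put $d=\|z-v\|$. Then $\frac12d^2-\frac94sd-5s^2\le0$, so $d\le\frac{13}2s$. Hence $\|T-z\|\le8s$. $\square$

### A.2. Proof of Lemma 3

Put $b_0=(16B)^{1/p}$, $c_0=1/(32b_0)$ and $t=\lceil b_0(r/s)^{\beta_0}\rceil$. Set $y_0=x$. For $i=0,\dots,t-1$, let $y_{i+1}$ be a $\delta$-step for $h$ from
$$
\lambda_iy_i+(1-\lambda_i)x,\qquad\lambda_i=\Big(\frac i{i+1}\Big)^{p+1}.
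$$
The procedure returns $y_t$, after $t\le2b_0(r/s)^{\beta_0}$ steps.

Assume $\|x-z\|\le r$, and write $\Delta_i=h(y_i)-h(z)$. Apply Lemma 1 with $u=\lambda_iy_i+(1-\lambda_i)z$. By convexity and the bound $1-\lambda_i\le\frac{p+1}{i+1}$,
$$
(i+1)^{p+1}\Delta_{i+1}\le i^{p+1}\Delta_i+B\ell r^{p+1}+t^{p+1}W\delta .
$$
Summing over $i$ gives
$$
\Delta_t\le\frac{B\ell r^{p+1}}{t^p}+tW\delta . \tag{13}
$$
Since $\ell=s^{1-p}$, the first term is at most $r^2/16$. The second is at most $2b_0(r/s)\,c_0s^2\le r^2/16$. Thus $\frac12\|y_t-z\|^2\le\Delta_t\le r^2/8$. $\square$

### A.3. Proof of Lemma 4

Let $J\ge0$ be the least integer with $2^Js\ge\|w-z\|$. If round $J$ is reached, its halvings end at a point $x$ with $\|x-z\|\le s/2$. Lemma 1 with $u=z$ then gives
$$
\tfrac12\|T-z\|^2\le h(T)-h(z)\le\frac{s^2}{2^{p+1}p!}+\frac{s^2}{16}\le\frac{s^2}8 .
$$
So $\|T-x\|\le s$, and the algorithm stops.

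Round $j$ uses at most $1+C\sum_{i=0}^j2^{i\beta}\le C2^{j\beta}$ steps. The total is therefore at most $C2^{J\beta}$, and $2^J\le2(1+\|w-z\|/s)$. $\square$

### A.4. Proof of Lemma 5

Fix $k$ and put $\eta=A_kW\delta$. By (7), Lemmas 2 and 4 apply to every $h_i$ with $i\le k$. Convexity of $g$ and of $\varphi$ gives, respectively,
$$
\begin{aligned}
h_i(u^*)&\le a_i\Phi(u^*)+A_{i-1}g(x_{i-1})+\tfrac12\|u^*-v_{i-1}\|^2,\\
h_i(w_i)&\ge A_i\Phi(x_i)-A_{i-1}\varphi(x_{i-1})+\tfrac12\|w_i-v_{i-1}\|^2 .
\end{aligned}
$$
Define $P_i=A_i(\Phi(x_i)-\Phi(u^*))+\frac12\|v_i-u^*\|^2$. Substituting both bounds into (6), and using $A_iW\delta\le\eta$, we obtain
$$
P_i+\tfrac12\|w_i-v_{i-1}\|^2\le P_{i-1}+9\sqrt\eta\,\|v_i-u^*\|+5s_i^2 .
$$
Let $V=\max_{1\le i\le k}\|v_i-u^*\|$. Since $9k\sqrt\eta\,V\le81k^2\eta+V^2/4$, summation gives, for every $j\le k$,
$$
P_j+\frac12\sum_{i=1}^j\|w_i-v_{i-1}\|^2\le\frac{R_k^2}2+\frac{V^2}4 .
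$$
Choosing the index $j$ at which $V$ is attained, we get $V^2/4\le R_k^2/2$. Hence
$$
P_k+\frac12\sum_{i=1}^k\|w_i-v_{i-1}\|^2\le R_k^2, \tag{14}
$$
which proves the first bound in (8).

Now let $z_i$ be the minimizer of $h_i$, and put $d_i=\|w_{i-1}-z_i\|$. With the convention $s_0=0$, Lemma 2 gives
$$
d_i\le\tfrac32s_{i-1}+\|v_{i-1}-w_i\|+8s_i .
$$
By (14), the bound $\sum_{i\le k}s_i^2\le R_k^2/10$, and the triangle inequality in $\mathbb R^k$,
$$
\Big(\sum_{i=1}^k(d_i+s_i)^2\Big)^{1/2}\le\Big(\sqrt2+\frac{10.5}{\sqrt{10}}\Big)R_k\le5R_k .
$$
Lemma 4, monotonicity of $s_i$, and Hölder's inequality now yield
$$
N_k\le Cs_k^{-\beta}\sum_{i=1}^k(d_i+s_i)^\beta\le Cs_k^{-\beta}\,k^{1-\beta/2}(5R_k)^\beta .\qquad\square
$$

### A.5. Proof of Lemma 6

Put $b_1=(176B)^{1/\nu}$ and $c_1=c_0/(704\cdot2^\nu b_1^2)$. Let $h$ have scale $s$, with $W\delta\le c_1s^2$. Given $x\in Q$ and $r\ge s$, run Algorithm 2 for $h$ from $x$, with $\mathcal H_0$ and
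$$
n=\Big\lceil b_1\Big(\frac rs\Big)^{\beta_1}\Big\rceil,\qquad s_k=\frac r{\sqrt n},\qquad A_k=\frac{k^{p+1}n^{(p-1)/2}}B\Big(\frac sr\Big)^{p-1}.
$$

We first check (7). Since $k^{p+1}-(k-1)^{p+1}\le(p+1)k^p$,
$$
s^{1-p}\,\frac{a_k^{p+1}}{A_k^p}\le n^{(p-1)/2}r^{1-p}=s_k^{1-p}.
$$
Next, $A_n=n^\nu(s/r)^{p-1}/B$ lies in $[176,\,176\cdot2^\nu]$. Also $n\le2b_1r/s$, because $\beta_1<1$. Therefore
$$
n^2A_nW\delta\le4b_1^2\,\frac{r^2}{s^2}\cdot176\cdot2^\nu c_1s^2=c_0r^2 . \tag{15}
$$
This implies $A_kW\delta\le c_0s_k^2$ for all $k\le n$.

Suppose that $\|x-z\|\le r$. By (15), $R_n^2\le(1+10+\frac{162}{16})r^2\le22r^2$. Lemma 5 gives
$$
\tfrac12\|x_n-z\|^2\le h(x_n)-h(z)\le\frac{22r^2}{176}=\frac{r^2}8,
$$
and
$$
N_n\le Cn^{1-\beta_0/2}(22n)^{\beta_0/2}\le C'n,
$$
for an integer $C'$ depending only on $p$.

Define $\mathcal H_1$ to return $x_n$ if the run finishes within $C'n$ steps. Otherwise, it interrupts the run and returns $x$. It always uses at most $2b_1C'(r/s)^{\beta_1}$ steps, and it is never interrupted when $\|x-z\|\le r$. $\square$

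## B. Proof of Theorem 1

If $\rho=0$, then $\delta=0$ and $T=x_0$. Lemma 1 with $u=x_0+\tau(x^*-x_0)$ gives $F(x_0)-F^*\le\tau^pLR^{p+1}/p!$ for all $\tau\in(0,1]$. So $x_0$ is optimal. From now on, let $\rho>0$ and put $S=R+\rho$.

*The first step.* Take $\tau=\rho/S$ and $u=T+\tau(x^*-T)$. Then $\|u-x_0\|\le2\rho$. Since $\delta\le L\rho^{p+1}$, Lemma 1 and convexity give $\tau(F(T)-F^*)\le5L\rho^{p+1}$. Hence
$$
F(T)-F^*\le5L\rho^{p-1}S^2 . \tag{16}
$$
Lemma 1 with $u=x^*$ gives $L\|T-x_0\|^{p+1}\le3LR^{p+1}+(p+1)!\,\delta$. Using the definition of $\rho$ and the bound $M\le2n^{\nu/(2p)}$, we obtain
$$
LS^{p+1}\le C\big(LR^{p+1}+n^{\nu+\nu/p}\delta\big). \tag{17}
$$

*The outer iterations.* Since $k^{2p}-(k-1)^{2p}\le2pk^{2p-1}$, we have
$$
L\,\frac{a_k^{p+1}}{A_k^p}\le\Big(\frac k\rho\Big)^{p-1}=s_k^{1-p}.
$$
For $k\le M$, the definition of $\rho$ gives
$$
k^2A_k\delta\le\frac{M^{2p+2}\delta}{L\rho^{p-1}}\le c_1\rho^2 .
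$$
Thus (7) holds, and $R_k^2\le R^2+(\frac{10\pi^2}6+\frac{162}{16})\rho^2\le27S^2$. Note that $1+\beta_1/2=2p/\nu$. For the run without a limit on the number of steps, Lemma 5 therefore gives
$$
F(x_k)-F^*\le\frac{CL\rho^{p-1}S^2}{k^{2p}},\qquad N_k^{\nu}\le Ck^{2p}\Big(\frac S\rho\Big)^{p-1},\qquad1\le k\le M. \tag{18}
$$

*The budget.* Let $K\ge0$ be the number of completed iterations. Using (16) if $K=0$, and (18) otherwise, we see that the output satisfies
$$
F(x)-F^*\le\frac{CL\rho^{p-1}S^2}{(K+1)^{2p}} . \tag{19}
$$
If $K<M$, then iteration $K+1$ did not finish within the budget. Continuing the run with any valid steps, we have $N_{K+1}\ge n$. By (18),
$$
n^\nu\le C(K+1)^{2p}(S/\rho)^{p-1}.
$$
If $K=M$, the same inequality holds because $M^{2p}\ge n^\nu$ and $S\ge\rho$.

Substituting it into (19) gives $F(x)-F^*\le CLS^{p+1}/n^\nu$. Together with (17), this proves (9). $\square$

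## C. Proof of Theorem 2

The budgets in epoch $j$ sum to at most $2^j$. The epoch occupies steps $2^j,\dots,2^{j+1}-1$, so all its steps are $\delta_{2^j}$-steps.

Let $j$ be the last epoch completed within $k$ steps. Then $2^j>k/4$, and hence $\delta_{2^j}\le\delta:=\delta_{\lceil k/4\rceil}$. The largest budget in this epoch is at least $k/8$. Put $X=LR^{p+1}$. For every budget $n$ used in the epoch, Theorem 1 gives
$$
F(\hat x_k)-F^*\le C_*\big(Xn^{-\nu}+n^{\nu/p}\delta\big).
$$

If $X\le\delta$, the choice $n=1$ gives the bound $2C_*\delta$.

Otherwise, put $n_*=(X/\delta)^{p/(\nu(p+1))}\in(1,+\infty]$, and take the largest budget $n\le n_*$ in the epoch. Then $n^{\nu/p}\delta\le Xn^{-\nu}$ and $n\ge\min\{k/8,\,n_*/2\}$. Therefore
$$
F(\hat x_k)-F^*\le2C_*Xn^{-\nu}\le C\Big(\frac X{k^\nu}+X^{\frac1{p+1}}\delta^{\frac p{p+1}}\Big).
$$
This proves (10).

Under the rule (11), we have $\delta\le Cc\,k^{-\nu(p+1)/p}$. The last claim then follows from $X^{1/(p+1)}c^{p/(p+1)}\le X+c$. $\square$

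## D. Proof of Theorem 3

Write $\Delta_j=F(y_j)-F^*$ and $X=LR^{p+1}$. The sequence $\{\Delta_j\}$ is nonnegative and nonincreasing.

(a) Put $U_j=2^{j\nu}\Delta_j$. By (9) and (12),
$$
U_0=\Delta_0,\qquad U_1\le C_*X+2^\nu C_*\bar\delta,\qquad U_j\le C_*X+\tfrac1{16}U_{j-2}\quad(j\ge2).
$$
Induction gives
$$
U_j\le2C_*X+4^{-j}\big(\Delta_0+2^{\nu+2}C_*\bar\delta\big).
$$
Dividing by $2^{j\nu}$ proves the bound. The number of steps is at most $\sum_{i=1}^j2^i<2^{j+1}$.

(b) The growth condition gives $L\|y_{j-1}-x^*\|^{p+1}\le(p+1)\omega\Delta_{j-1}$. By (9), the choice of $n_j$, and $C_*c\le\frac14$,
$$
\Delta_j\le\tfrac14\Delta_{j-1}+\tfrac14(\Delta_{j-2}-\Delta_{j-1})=\tfrac14\Delta_{j-2}.\qquad\square
$$

## E. Proof of Theorem 4

It is enough to give a separate example for each of the three terms in (1). We may assume $x_0=0$. Put $\delta=\delta_k$, and note that a $\delta$-step is a valid answer at every iteration $t\le k$.

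*The first term.* We use Theorem 3 of Arjevani et al. (2019), which states the following. For every deterministic algorithm with a $p$th-order oracle and every $\varepsilon>0$, there is a convex function with $L$-Lipschitz $p$th derivative and a minimizer within distance $R$ of the first query, for which any query that is an $\varepsilon$-solution has index at least $C^{-1}(LR^{p+1}/\varepsilon)^{1/\nu}$.

Take $\psi=0$, and let the subsolver return the exact minimizer of the model with the least norm. Each answer is determined by one oracle call for $f$. Adding $x_0$ as the first query and $\hat x_k$ as the last, we obtain an algorithm with at most $4k+2$ queries. Choose $\varepsilon$ so that the quoted lower bound equals $4k+3$. Then
$$
F(\hat x_k)-F^*>\varepsilon\ge C^{-1}LR^{p+1}/k^\nu .
$$

For the other two terms, assume $\delta>0$. We use a resisting oracle in the sense of Nemirovski and Yudin (1983), in dimension $3k+2$. Run the method on a reference problem $f+\psi_0$, answering with exact steps. Choose a unit vector $e$ orthogonal to $\hat x_k$ and to all evaluation points. We will construct a function $\psi_e$ with two properties:

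1. It coincides with $\psi_0$ on $e^\perp$.
2. Every exact step for the reference problem is a $\delta$-step for $f+\psi_e$, with the same parameters in (2).

The same run is then valid for $F=f+\psi_e$, and it has the same output. Below, $\Omega_0$ and $\Omega_e$ denote the two models in a given request, and $T$ is the minimizer of $\Omega_0$.

*The second term.* Put $b=2^{1-p}pL/(p+1)!$ and $\gamma=b^{1/(p+1)}\delta^{p/(p+1)}$. Take
$$
f(x)=\frac\gamma{2R}\|x\|^2,\qquad\psi_0=0,\qquad\psi_e(x)=\gamma\langle e,x\rangle .
$$
Since $p\ge2$, the Taylor polynomial in the model is exact, and hence convex. The Bregman divergence of $\frac1{p+1}\|\cdot-x\|^{p+1}$ between $T$ and $u$ is at least $\frac{2^{1-p}}{p+1}\|u-T\|^{p+1}$ (see Doikov and Nesterov, 2020, Example 4). Put $\tau=\theta\|u-T\|$. As $\ell\ge W\theta^{p+1}L$, we get $\Omega_0(u)-\Omega_0(T)\ge Wb\tau^{p+1}$. Therefore
$$
\Omega_e(T)-\Omega_e(u)\le W(\gamma\tau-b\tau^{p+1})\le W\gamma^{\frac{p+1}p}b^{-\frac1p}=W\delta .
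$$
The second inequality holds because the bracket is positive only if $\tau<(\gamma/b)^{1/p}$.

Thus both properties hold. The minimizer of $F$ is $-Re$, with $F^*=-\gamma R/2$, while $F(\hat x_k)\ge0$. The error is at least
$$
\gamma R/2=C^{-1}L^{\frac1{p+1}}R\,\delta^{\frac p{p+1}} .
$$

*The third term.* Put $\kappa=\delta/(4R)$, and take
$$
f=0,\qquad\psi_0(x)=\kappa\sqrt{\|x\|^2+R^2},\qquad\psi_e(x)=\kappa\|x-Re\| .
$$
The functions $\psi_0$ and $\psi_e$ coincide on $e^\perp$. Each differs from $\kappa\|x\|$ by at most $\kappa R$, so $|\psi_e-\psi_0|\le2\kappa R$. Hence, for every $u$,
$$
\Omega_e(T)-\Omega_e(u)\le4W\theta\kappa R\le W\delta .
$$
The minimizer of $F$ is $Re$, with $F^*=0$, while $F(\hat x_k)\ge\kappa R=\delta/4$. $\square$
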